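# On-line Learning with Loss Constraints at Every Level of Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line learning of $\{0,1\}$-valued functions under an arbitrary constraint on the numbers $M_+$ and $M_-$ of false positive and false negative mistakes. Helmbold, Littlestone and Long found the least size of a target class for which such a constraint cannot be met with certainty. We find the logarithm of the corresponding size, up to a lower-order term, when a randomized learner may fail with probability $\delta$. One formula covers all constraints and all $\delta\in[0,1)$, and a counting algorithm attains it. The deterministic answer stays correct exactly as long as $\delta$ is less than its reciprocal.

As applications, we treat separate limits on $M_+$ and $M_-$, and we obtain the optimal bound on $aM_++bM_-$ at every confidence level.

## 1 Introduction

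This paper concerns the constrained mistake-bound model of Helmbold, Littlestone and Long [HLL00], which extends the model of [Lit88]. A class $F$ of $\{0,1\}$-valued functions is known to the learner. Each trial has three steps:

1. An adversary picks an instance and its label, and shows the instance.
2. The learner predicts the label, possibly at random.
3. The label is shown.

Some member of $F$ must agree with all of the labels. The learner is given a set $C$ of acceptable pairs $(M_+,M_-)$, and it fails if its counts of false positives and false negatives ever leave $C$.

The general theory of [HLL00] gives an optimal deterministic algorithm, *SCS*, and a counting algorithm, *CCS*. It also determines $\mathrm{LFail}(C)$, the least size of a class for which failure cannot be ruled out. A user who accepts a small risk of failure needs a different quantity: the least size $\mathrm{LFail}_\delta(C)$ of a class on which every algorithm can be made to fail with probability more than $\delta$. The difference can be exponential. For the constraint $M_+\le k$, $M_-\le k$, certainty is possible up to about $4^k$ functions. We will see that an exponentially small risk already increases the base, and that any fixed risk allows about $16^k$ functions.

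Our main result (Theorem 1) has a short description. Take a pair $(k,l)\in C$, and complete it to a $2\times2$ table of predictions against labels by choosing the numbers of correct predictions. Let $H$ be the total entropy of the labels in this table, and let $I$ be the total mutual information between labels and predictions. Then

$$\ln \mathrm{LFail}_\delta(C)\ \approx\ \Lambda=\max_{(k,l)\in C}\ \inf\{H: I\le\ln(1/\delta)\}.$$

If $C$ permits at most $B$ mistakes and $L=\ln\frac{B+3}{1-\delta}$, the error is $O(L^{3/2}\sqrt\Lambda+L^2)$, with an absolute constant. It is thus of lower order whenever $\Lambda\gg L^3$. No convexity or other regularity is required of $C$. The problem of [HLL00] is the endpoint $\delta=0$. Near that endpoint we have an exact result: whenever *SCS* cannot guarantee $C$ for a class, every randomized algorithm can be made to fail with probability at least $1/\mathrm{LFail}(C)$, and this bound is sharp for every $C$ (Theorem 5).

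Earlier work on randomized learners mainly treats the expectation of a single loss [Vov90, LW94, CFH+97]. For $n$ functions, the optimal expected number of mistakes is $\log_4 n$ to leading order [CFH+97]. Brânzei and Peres [BP19] computed it exactly, and Filmus, Hanneke, Mehalel and Moran [FHMM23] characterized it for each class. Together with a martingale tail bound, such results give the leading term of Theorem 1 when $C$ bounds $M_++M_-$ and $\delta=n^{-o(1)}$. Recent characterizations of the trade-off between the two kinds of mistakes [RSRT24, BBF+26] concern guarantees that hold with certainty. Weissman and Merhav [WM03] related prediction with exponentially many predictors to rate-distortion theory, for a stochastic source and one loss. We know of no earlier determination of the trade-off among class size, a general constraint, and confidence.

Section 2 treats general constraints. The algorithm is analyzed with a supermartingale. The adversary takes more work, since it must economize on two resources at once, the consistent functions and probability, while the learner chooses which kind of mistake to risk. We use a change of measure, as in the sphere-packing bound of coding theory [SGB67], and we steer it by Blackwell's method [Bla56] with exponential weights [Vov90, LW94]. A convexity lemma, proved in the appendix, shows that this steering loses nothing to first order.

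In Theorem 1 the adversary may react to past predictions. We also show that an adversary who fixes the whole sequence in advance achieves the same trade-off, up to $O((B+1)^{2/3}\ln(B+3))$ in both $\ln|F|$ and $\ln(1/\delta)$ (Theorem 13). We do not determine the threshold for constant $\delta$ against that weaker adversary.

Section 3 treats linear constraints. For the loss $aM_++bM_-$, the optimal deterministic bound is $\log_\zeta n+O(1)$, where $\zeta^{-a}+\zeta^{-b}=1$ [HLL00]; the upper bound also follows from [Vov90]. We show that this is one end of a curve of optimal bounds indexed by $\delta$, and we find the whole curve (Theorem 14).

## 2 General Constraints

In this section we state the main theorem, give two algorithms, and construct a matching adversary.

### 2.1 Definitions and Notation

Inequalities between vectors are componentwise. Throughout Section 2, $O(\cdot)$ hides only absolute constants.

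A *constraint* is a finite, downward-closed set $C$ of pairs of non-negative integers. A run *violates* $C$ if its mistake vector $M=(M_+,M_-)$ is ever outside $C$. The constraints that remain after one false positive or one false negative are

$$C_+=\{z\ge0:z+(1,0)\in C\},\qquad C_-=\{z\ge0:z+(0,1)\in C\}.$$

For non-empty $C$, let $B=\max\{k+l:(k,l)\in C\}$. The letter $L$ always denotes a number that is at least $\ln(B+3)$, so $L>1$. We call $(k,l)$ *regular* if $k$ and $l$ are positive integers with $k+l\le B+2$.

Target classes have finite domains. We write $F_x^i$ for the set of members of $F$ with value $i$ at $x$. At the start of trial $t$, the set of consistent functions is $F_t$ and the remaining constraint is $C_t$. Following [HLL00], $F$ is *amply splittable* if, whenever $F'\subseteq F$ and $0<j<|F'|$, there is an instance at which exactly $j$ members of $F'$ vanish. Subclasses inherit this property, and threshold functions give examples of every size.

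The predicate $\mathrm{EGuar}(C,F)$ says that some deterministic algorithm never violates $C$ on $F$; it is true when $F$ is empty. The least size of a class for which it is false is $\mathrm{LFail}(C)$. We use Theorems 1 and 4 of [HLL00] in the following form.

* **(F1)** For non-empty $C$ and $F$, $\mathrm{EGuar}(C,F)$ is false if and only if there is an $x$ for which $\mathrm{EGuar}(C_+,F_x^0)$ and $\mathrm{EGuar}(C_-,F_x^1)$ are both false.
* **(F2)** $\mathrm{LFail}(\emptyset)=1$, and $\mathrm{LFail}(C)=\mathrm{LFail}(C_+)+\mathrm{LFail}(C_-)$ for non-empty $C$.

An adversary may use all past trials, but not the current prediction, to choose the instance and its label. Let $\mathrm{PFail}(C,F)$ be the infimum over randomized algorithms of the supremum over adversaries of the probability of violating $C$. Let $\mathrm{LFail}_\delta(C)$ be the least size of a non-empty class with $\mathrm{PFail}(C,F)>\delta$.

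For $a,b\ge0$ define

$$\mathrm{Ent}(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b=\inf_{0<p<1}\{-a\ln p-b\ln(1-p)\}.\tag{1}$$

Consider a table with $k$ false positives, $l$ false negatives, $u_0$ true negatives and $u_1$ true positives, all non-negative reals. Put

$$H=\mathrm{Ent}(k+u_0,\,l+u_1),\qquad I=H-\mathrm{Ent}(k,u_1)-\mathrm{Ent}(l,u_0).$$

For $z=(k,l)$ and $0\le E\le\infty$, let

$$\Lambda_z(E)=\inf\{H: u_0,u_1\ge0,\ I\le E\},\qquad \Lambda_C(E)=\max_{z\in C}\Lambda_z(E).$$

Note that $\Lambda_z=0$ if $kl=0$.

**Theorem 1** *Let $C$ be a non-empty constraint and let $0\le\delta<1$. Put $\Lambda=\Lambda_C(\ln\frac1\delta)$ and $L=\ln\frac{B+3}{1-\delta}$. Then*

$$\Lambda-6\sqrt{L\Lambda}\ \le\ \ln\mathrm{LFail}_\delta(C)\ \le\ \Lambda+O\big(L^{3/2}\sqrt\Lambda+L^2\big).$$

The proof is completed in Section 2.4.

### 2.2 Algorithms *RSCS* and *RCCS*

Routine backward induction gives a randomized version of *SCS*. Clearly $\mathrm{PFail}(\emptyset,F)=1$, and $\mathrm{PFail}(C,F)=0$ when $|F|=1$ and $C\neq\emptyset$.

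**Lemma 2** *If $C\ne\emptyset$ and $|F|\ge2$, then*

$$\mathrm{PFail}(C,F)=\max_x\min_{0\le p\le1}\max\left\{\begin{array}{l}p\,\mathrm{PFail}(C_+,F_x^0)+(1-p)\,\mathrm{PFail}(C,F_x^0),\\ p\,\mathrm{PFail}(C,F_x^1)+(1-p)\,\mathrm{PFail}(C_-,F_x^1)\end{array}\right\},$$

*where $x$ ranges over the instances on which $F$ is not unanimous. This value is attained by the algorithm RSCS that follows $F_t$ when it is unanimous, and otherwise predicts 1 with the minimizing probability $p$ for $C_t$, $F_t$ and the current instance.*

**Proof** Use induction on $|F|$. Unanimous trials leave the state of *RSCS* unchanged, so conditioning on the first other trial gives the upper bound. For the lower bound, the adversary presents the maximizing $x$, computes the probability $p$ that the given algorithm predicts 1, and chooses the worse label. Conditioned on its first prediction, the algorithm is a randomized algorithm for a smaller class, so the induction hypothesis applies. □

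This recurrence says little about the size of $\mathrm{PFail}$. For that we use a counting algorithm. For $0<q<1$ and $\rho>0$, we abbreviate

$$s=1+\rho,\quad c=-\ln q,\quad d=-\ln(1-q),\quad h=qc+(1-q)d,\quad P=q^s,\quad Q=(1-q)^s,$$

and define

$$\phi(q,\rho)=(\alpha,\beta)=\Big(\ln\frac{1-Q}{P},\ \ln\frac{1-P}{Q}\Big),\qquad \psi(q)=\Big(\frac hq,\ \frac h{1-q}\Big).$$

Let $\Gamma_\rho$ be the set of vectors $g$ such that $g\ge\phi(q,\rho)$ for some $q$. Define $\Gamma_0$ in the same way with $\psi$. We will also use the decreasing function $r(t)=t/(e^t-1)$, which maps $(0,\infty)$ onto $(0,1)$.

**Lemma 3**

*(a) We have $\rho(c,d)\le\phi\le s(c,d)$ and $\psi\le(1+c,1+d)$. Also,*
$$\rho\big(1-\rho(1+c+d)\big)\psi\le\phi\le\rho\psi.$$

*(b) As $q$ goes from 0 to 1, $\alpha$ strictly decreases from $\infty$ to 0 and $\beta$ strictly increases from 0 to $\infty$. We have $|\partial_q\alpha|\le\rho(1+d)/q^2$, and symmetrically for $\beta$. The set $\Gamma_\rho$ is convex for each $\rho\ge0$.*

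*(c) For $z=(k,l)$ with $k,l>0$, the function $q\mapsto z\cdot\phi(q,\rho)$ has a unique critical point $q_z(\rho)$, which is its minimizer. This point is continuous in $\rho$ and stays in a compact subset of $(0,1)$. If $z$ is regular, then $1+c+d\le8L$ at this point.*

**Proof** (a) At $\rho=0$ we have $\alpha=0$. The derivative $\partial_\rho\alpha=c+dQ/(1-Q)$ decreases from $h/q=c+r(d)$ to $c$. Since $d/(1-Q)\le d/(1-e^{-d})\le1+d$,

$$\partial_\rho^2\alpha=-\frac{d^2Q}{(1-Q)^2}\ge-(1+d)\frac hq.$$

Integrating gives the bounds involving $\rho$, and $\alpha\le sc$ is immediate. The case of $\beta$ is symmetric.

(b) The limits follow from the definition. Let

$$\theta(q)=\frac{q-q^s}{1-q^s}=1-\frac{1-q}{1-q^s}.$$

This is positive, and it is strictly increasing because $q^s$ is strictly convex. Differentiation gives

$$\partial_q\alpha=-\frac{s\,\theta(1-q)}{q(1-q)},\qquad \partial_q\beta=\frac{s\,\theta(q)}{q(1-q)}.$$

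Thus $-d\beta/d\alpha=\theta(q)/\theta(1-q)$ increases with $q$, and $\Gamma_\rho$ is convex. The components of $\psi$ have derivatives $-d/q^2$ and $c/(1-q)^2$. The corresponding ratio is $r(c)/r(d)$, which also increases with $q$, so $\Gamma_0$ is convex.

Concavity of $t\mapsto1-q^t$ gives the first inequality below. The second follows from $1-Q\ge q$ and $1-e^{-\rho d}\le\min\{1,\rho d\}\le(1+d)\rho/s$:

$$\theta(q)\ge\frac{q\rho}s,\qquad \theta(1-q)\le\frac{(1-q)(1+d)\rho}{qs}.\tag{2}$$

The second inequality gives the bound on $|\partial_q\alpha|$.

(c) The critical points solve $\theta(q)/\theta(1-q)=k/l$. For $q\ge1/2$, by (2) and $1+d\le2e^{d/2}$, the left side is at least $1/(8\sqrt{1-q})$. By symmetry, it therefore increases from 0 to $\infty$ on $(0,1)$. So the solution is unique, is the minimizer, and is continuous in $\rho$. It satisfies $c+d\le\ln2+2\ln(8\max\{k/l,l/k\})$, which gives the remaining claims. □

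Fix $\rho>0$ and put $V_\rho(\emptyset)=0$. For non-empty $C$, Lemma 3(b) gives a unique $q=q_C$ for which the two sums below agree, and we define

$$V_\rho(C)=\alpha(q_C,\rho)+V_\rho(C_+)=\beta(q_C,\rho)+V_\rho(C_-).\tag{3}$$

This recurrence takes the place of (F2). It can be evaluated by dynamic programming over the points of $C$.

**Algorithm RCCS.** In trial $t$, while $C_t\neq\emptyset$, let $f$ be the fraction of $F_t$ that vanishes at the current instance. If $f\in\{0,1\}$, predict the unanimous value. Otherwise, with $\alpha=\alpha(q_{C_t},\rho)$, predict 1 with probability
$$p=\min\Big\{1,\ \frac{f^{-\rho}-1}{e^\alpha-1}\Big\}.$$
□

For $q=1/2$ and $\rho\to0$ this becomes $\min\{1,\log_4(1/f)\}$, a form of the logarithmic rule known from the study of expected mistakes (see [BP19]).

**Theorem 4** *Against every adversary, RCCS violates $C$ with probability at most $|F|^\rho e^{-V_\rho(C)}$.*

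**Proof** Let $W_t=|F_t|^\rho e^{-V_\rho(C_t)}$, stopped at the first violation. At a violation $W_t\ge1$, so it suffices to show that $W_t$ is a supermartingale. Unanimous trials do not change it. In any other trial, the expectation of $W_{t+1}/W_t$ is

$$f^\rho\big(1+p(e^\alpha-1)\big)\quad\text{or}\quad(1-f)^\rho\big(1+(1-p)(e^\beta-1)\big),$$

according as the label is 0 or 1. The first is at most 1 by the choice of $p$. The second is at most 1 provided that

$$\frac{f^{-\rho}-1}{e^\alpha-1}+\frac{(1-f)^{-\rho}-1}{e^\beta-1}\ge1.$$

Since $e^\alpha-1=(1-P-Q)/P$ and $e^\beta-1=(1-P-Q)/Q$, this is equivalent to

$$q\Big(\frac fq\Big)^{-\rho}+(1-q)\Big(\frac{1-f}{1-q}\Big)^{-\rho}\ge1,$$

which is Jensen's inequality for $t^{-\rho}$. □

Letting $\rho\to\infty$ shows exactly how far the deterministic theory extends.

**Theorem 5** *Let $C\ne\emptyset$ and $N=\mathrm{LFail}(C)$.*

*(a) If $\mathrm{EGuar}(C,F)$ is false, then every randomized algorithm violates $C$ with probability at least $1/N$ on some fixed sequence consistent with $F$.*

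*(b) If $|F|\le N$, then $\mathrm{PFail}(C,F)\le1/N$.*

*Consequently, $\mathrm{LFail}_\delta(C)=\mathrm{LFail}(C)$ if and only if $\delta<1/N$.*

**Proof** (a) Apply (F1) recursively until the constraint becomes empty. This gives a binary tree of instances in which every root-to-leaf path is consistent with $F$, and on which erring in every trial violates $C$. By (F2) the tree has $N$ leaves. For each outcome of its coin tosses, the algorithm errs in every trial along one of the paths. Now average over a uniformly random leaf.

(b) By (3) and Lemma 3(b), for every $q$,
$$V_\rho(C)\ge\min\{\alpha(q,\rho)+V_\rho(C_+),\ \beta(q,\rho)+V_\rho(C_-)\}.$$
Take $q=\mathrm{LFail}(C_+)/N$. As $\rho\to\infty$ we have $\phi=s(c,d)-o(1)$, so induction and (F2) give $V_\rho(C)\ge s\ln N-o(1)$. Theorem 4 now bounds $\mathrm{PFail}(C,F)$ by $(1+o(1))/N$. □

### 2.3 The function $\Lambda$

For $z$ with positive components, let $G_z(\rho)=\min_q z\cdot\phi(q,\rho)$. The next lemma connects $G_z$ with the tables of Section 2.1.

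**Lemma 6** *Let $z=(k,l)$ with $k,l>0$. Then*

$$\Lambda_z(E)=\sup_{\rho>0}\frac{G_z(\rho)-E}{\rho}\quad(0<E<\infty),\qquad \Lambda_z(0)=\inf_q z\cdot\psi(q).\tag{4}$$

*Also, $\mathrm{Ent}(k,l)\le\Lambda_z(E)\le2\,\mathrm{Ent}(k,l)$ for all $E$, with equality on the left when $E\ge\mathrm{Ent}(k,l)$. Finally, put*

$$H(\rho)=z\cdot(\partial_\rho\phi)(q_z(\rho),\rho),\qquad I(\rho)=G_z(\rho)-\rho H(\rho).$$

*Then $I(\rho)/H(\rho)$ takes every value in $(0,1)$.*

**Proof** Given a table, let $q$ be the frequency of the label 0, so that $H=c(k+u_0)+d(l+u_1)$. By (1),

$$\mathrm{Ent}(k,u_1)\le-k\ln(1-Q)+sdu_1,\qquad \mathrm{Ent}(l,u_0)\le-l\ln(1-P)+scu_0.\tag{5}$$

Hence $\rho H+I\ge k\alpha+l\beta\ge G_z(\rho)$. This proves "$\ge$" in the first formula.

Next take $q=q_z(\rho)$, $u_0=lP/(1-P)$ and $u_1=kQ/(1-Q)$. The equation $k\theta(1-q)=l\theta(q)$ becomes $(1-q)(k+u_0)=q(l+u_1)$, so $q$ is the frequency of the label 0 in this table. Both parts of (5) are equalities. The table therefore has $H=H(\rho)$ and $I=I(\rho)$.

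By Lemma 3(c), these quantities are continuous in $\rho$. As $\rho\to0$ we have $I(\rho)\to0$, while $H(\rho)\ge\mathrm{Ent}(k,l)>0$. As $\rho\to\infty$ we have $u_0,u_1\to0$, so both quantities tend to $\mathrm{Ent}(k,l)$. This proves the last claim.

If $0<E<\mathrm{Ent}(k,l)$, choosing $\rho$ with $I(\rho)=E$ proves "$\le$" in the first formula. If $E\ge\mathrm{Ent}(k,l)$, the table with $u_0=u_1=0$ is feasible. It is optimal because $\mathrm{Ent}$ is monotone, and for finite $E$ its value is the limit of $(G_z(\rho)-E)/\rho$ as $\rho\to\infty$.

Finally, $I=0$ exactly when predictions and labels are independent. This means that, for some $q$, the numbers of 1 predictions and 0 predictions are $k/q$ and $l/(1-q)$. In that case $H=z\cdot\psi(q)$, which gives the second formula. The choice $q=k/(k+l)$ shows that $\Lambda_z(0)\le2\,\mathrm{Ent}(k,l)$. □

**Lemma 7** *If $z$ is regular and $0\le E'\le E<\infty$, then*

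$$\Lambda_z(E')-\Lambda_z(E)\le12\sqrt{L\Lambda_z(0)}\,\big(\sqrt E-\sqrt{E'}\big).$$

**Proof** By Lemma 3(a,c), $G_z(\rho)\ge\rho(1-8L\rho)\Lambda_z(0)$. Optimizing $\rho$ in (4) gives

$$\Lambda_z(0)-\Lambda_z(E)\le6\sqrt{L\Lambda_z(0)E}.$$

Thus the non-increasing function $\Lambda_z$ is continuous at 0, and by (4) it is convex. Its one-sided derivatives at $E>0$ are therefore at least $-6\sqrt{L\Lambda_z(0)/E}$. Integrating gives the result. □

We can now prove the first half of Theorem 1.

**Lemma 8** *For $0<\delta<1$ and $\Lambda=\Lambda_C(\ln\frac1\delta)$, we have $\ln\mathrm{LFail}_\delta(C)\ge\Lambda-6\sqrt{L\Lambda}$.*

**Proof** We may assume $\Lambda>0$. Let $z=(k,l)\in C$ attain $\Lambda$, and put $N=k+l$ and $m=\min\{k,l\}\geq 1$.

Start a walk at the origin with independent steps, equal to $(1,0)$ with probability $k/N$ and to $(0,1)$ otherwise. Let $T$ be the time at which it leaves $C$. By (3), $V_\rho(C)$ is the sum of the values $\alpha$ or $\beta$ attached to its $T$ steps. Each of these has conditional expectation at least $G_z(\rho)/N$, so $V_\rho(C)\ge G_z(\rho)\,\mathbb E T/N$.

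Let $T_1$ be the time of the $k$th horizontal step and $T_2$ the time of the $l$th vertical step. Both have mean $N$ and variance at most $N^2/m$. Since $C$ is downward closed, $T\ge\min\{T_1,T_2\}$. Hence $\mathbb ET\ge N(1-2/\sqrt m)$.

Write $E=\ln(1/\delta)$. Theorem 4 gives $\ln\mathrm{LFail}_\delta(C)\ge(V_\rho(C)-E)/\rho$ for every $\rho$. Since $G_z(\rho)/\rho\le\Lambda_z(0)\le2\,\mathrm{Ent}(k,l)$, it follows from (4) that

$$\ln\mathrm{LFail}_\delta(C)\ge\Lambda-4\,\mathrm{Ent}(k,l)/\sqrt m.$$

To finish, use $\mathrm{Ent}(k,l)\le m(1+\ln N)\le2mL$ and $\mathrm{Ent}(k,l)\le\Lambda$. □

### 2.4 The adversary

The adversary will need to change $\rho$ during a run. The following lemma, proved in the appendix, makes this possible.

**Lemma 9** *Each pair $(a,b)$ of positive numbers equals $\phi(q,\rho)$ for a unique $(q,\rho)$, which depends smoothly on $(a,b)$. Write $\rho=\varrho(a,b)$. Then $s=1+\varrho(a,b)$ is the unique positive solution of*

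$$(e^a-1)^{1/s}+(e^b-1)^{1/s}=(e^{a+b}-1)^{1/s},\tag{6}$$

*and $\lambda\mapsto\varrho(\lambda a,\lambda b)$ is convex on $(0,\infty)$.*

From it we obtain, for each pair $z$, prices for the two kinds of mistakes that are valid for all $\rho$ simultaneously.

**Lemma 10** *Let $z$ be regular, $0\le E<R$, and $\Lambda_z(E)\le R$. There is a positive vector $g$ with $g\cdot z\le1$ and $Rg\le(8L,8L)$ such that:*

* *if $E>0$, then $(E+\rho R)g\in\Gamma_\rho$ for every $\rho>0$;*
* *if $E=0$, then $Rg\in\Gamma_0$.*

**Proof** If $E=0$, let $q$ be a limit point of $q_z(\rho)$ as $\rho\to0$, and put $g=\psi(q)/R$. By Lemma 3, $z\cdot\psi(q)$ is a limit point of $G_z(\rho)/\rho$, so it is at most $\Lambda_z(0)\le R$. The same lemma gives $\psi(q)\le(8L,8L)$.

If $E>0$, use Lemma 6 to choose $\rho^*$ and $t>0$ with $H(\rho^*)=tR$ and $I(\rho^*)=tE$. Put

$$q^*=q_z(\rho^*),\qquad \lambda^*=E+\rho^*R,\qquad g=\phi(q^*,\rho^*)/\lambda^*.$$

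Then $g\cdot z=G_z(\rho^*)/\lambda^*=t$, and (4) shows that $t\le1$. Also $Rg\le\phi(q^*,\rho^*)/\rho^*\le\psi(q^*)\le(8L,8L)$.

Write $\lambda g=\phi(q(\lambda),\rho(\lambda))$, as in Lemma 9. Take the inner product with $z$ and differentiate at $\lambda^*$. Since $q^*$ is a critical point, we get $t=H(\rho^*)\rho'(\lambda^*)$, and so $\rho'(\lambda^*)=1/R$. By convexity,

$$\rho(\lambda)\ge\rho^*+\frac{\lambda-\lambda^*}R=\frac{\lambda-E}R.$$

For $\lambda=E+\rho R$ this says that $\rho(\lambda)\ge\rho$. As $\phi$ increases with its second argument, $\lambda g\ge\phi(q(\lambda),\rho)$. □

We also need a standard type of exponential-moment estimate.

**Lemma 11** *Let $A$ and $D$ be bounded random variables with $A\le U$, $\mathbb EA^2\le2U\,\mathbb EA$ and $0\le D\le U$, where $U>0$. If $0<\epsilon\le1/2$ and $\mu=\epsilon/(5U)$, then*

$$\mathbb E\exp\big(\mu((1-\epsilon)A-(1+\epsilon)D)\big)\le1+\mu\,\mathbb E(A-D).$$

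*Given $A\le U$ and $U\ge2$, the condition on $\mathbb EA^2$ holds if $A\ge0$ or if $\mathbb Ee^{-A}=1$.*

**Proof** The exponent $\xi$ is at most 1, so $e^\xi\le1+\xi+\xi^2$. Moreover,

$$\mathbb E\xi^2\le\mu^2\,\mathbb E\big(2A^2+\tfrac92D^2\big)\le\mu\epsilon\,\mathbb E(A+D).$$

This proves the inequality. The case $A\geq0$ of the last sentence is clear. For the other case, take expectations in $t^2\le(2+U)(e^{-t}-1+t)$, which holds for all $t\le U$. Indeed, for $t\le0$ it follows from $e^{-t}\ge1-t+t^2/2$, and for $0\le t\le U$ from $e^{-t}\ge(2-t)/(2+t)$. □

The next lemma constructs the adversary. Its parameter $\kappa$ controls how often the adversary changes its behavior. Theorem 1 needs only $\kappa=0$; the general construction is used in Section 2.5.

**Lemma 12** *There is an absolute constant $K$ with the following property. Let $C\neq\emptyset$, $0\le E<\infty$, $\Lambda=\Lambda_C(E)$, $\kappa\ge0$ and $U=9L(\kappa+1)$. Let $F$ be amply splittable, with*

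$$\ln|F|\ge\Lambda+K\big(\sqrt{UL\Lambda}+UL\big).$$

*(a) If $E>0$, the randomized adversary constructed below makes every algorithm violate $C$ with probability at least $\exp(-E-K(\sqrt{ULE}+UL))$.*

*(b) If $E=\kappa=0$, there is an adversary for which this probability is at least $1-e^{-L}$.*

**Proof** The adversary's strategy will not depend on the algorithm, so by averaging we may assume that the algorithm is deterministic. By Lemma 6, lowering $E$ to $\min\{E,\Lambda+1\}$ does not change $\Lambda$. We may therefore assume that $E<R$, where $R=\Lambda+4L$.

*A grid.* Let $\eta=1/\lceil e^{6L}\rceil$. The *grid* consists of the multiples of $\eta^4$ in $[\eta,1-\eta]$. On it, $\eta\le c,d\le7L$. Every $q$ has a grid point $\hat q$ with

$$\phi(\hat q,\rho)\le\phi(q,\rho)+\rho e^{-L}(1,1)\qquad\text{for all }\rho>0.\tag{7}$$

For $q\in[\eta,1-\eta]$, round $q$; the $q$-derivatives are at most $\rho\eta^{-3}$ in size by Lemma 3(b). For $q<\eta$, take $\hat q=\eta$. Then $\alpha$ decreases, and Lemma 3(a) gives

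$$\beta(\eta,\rho)\le2\rho\eta(1+\ln(1/\eta))\le4\rho\sqrt\eta\le\rho e^{-L}.$$

The case $q>1-\eta$ is symmetric. Dividing (7) by $\rho$ and letting $\rho\to0$ gives the analogous statement for $\psi$.

*Prices.* For $z\in C$, let $z'$ be the componentwise maximum of $z$ and $(1,1)$. Then $z'$ is regular. Also $\Lambda_{z'}(E)\le R$, because $\Lambda_{z'}(E)\le2\,\mathrm{Ent}(z')\le4L$ when $z'\ne z$. Apply Lemma 10 to $z'$, add $e^{-L}(1,1)/R$ to the resulting vector, and call the sum $g_z$. The components of $Rg_z$ are at most $9L$.

By the convexity of $\Gamma_\rho$ and (7), for each convex combination $\bar g$ of the $g_z$ and each $\rho>0$, there is a grid point $q$ with

$$\phi(q,\rho)\le(E+\rho R)\bar g\quad\text{if }E>0,\qquad\quad \psi(q)\le R\bar g\quad\text{if }E=0.\tag{8}$$

Up to and including the first violation, $M$ is a point $z\in C$, or such a point plus a unit vector. For this $z$, since $Be^{-L}\le1$ and $E<R$,

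$$Rg_z\cdot M\le R+10L,\qquad Eg_z\cdot M\le E+10L.\tag{9}$$

*The trials.* In each trial the adversary holds a grid point $q$ and draws the label 0 with probability $q$. A counter $S$, initially 0, increases by $c$ if the label is 0 and by $d$ if it is 1. The game ends as soon as $C$ is violated or $S>\ln|F|-7L$. Its length is bounded, since $S$ grows by at least $\eta$ per trial.

Put $\nu=|F|e^{-S}$. The adversary maintains $|F_t|\ge\lfloor\nu\rfloor$ by presenting an instance, chosen by a fixed rule, at which exactly $\lfloor q\nu\rfloor$ members of $F_t$ vanish. At least $\lfloor(1-q)\nu\rfloor$ members then take the value 1. Both numbers are positive while the game lasts. So the instance exists, and either label is consistent with $F$.

The trials are grouped into *blocks*, during which $q$ and a parameter $\rho$ are fixed. A block ends when $S+M_++M_-$ has grown by more than $\kappa$ within it, or when the game ends. Writing $\Delta$ for the change over a block, we have $\Delta S\le U$ and $Rg_z\cdot\Delta M\le U$.

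*The change of measure.* Suppose that $E>0$. For the analysis only, consider a second law for the labels, which we call *tilted*. After a prediction of 1, the label is 1 with probability $Q$. After a prediction of 0, the label is 0 with probability $P$. Let $Z$ be the logarithm of the ratio of the tilted probability of the labels so far to their true probability.

In a false positive trial, $Z+\rho S$ grows by $\ln((1-Q)/q)+\rho c=\alpha$. In a true positive trial it grows by $\ln(Q/(1-q))+\rho d=0$. The other two cases are symmetric. Thus, in every block,

$$\Delta Z+\rho\,\Delta S=\phi(q,\rho)\cdot\Delta M.\tag{10}$$

Also $\Delta Z\le\Delta S\le U$, and the tilted conditional expectation of $e^{-\Delta Z}$ is 1.

*Steering.* Let $\epsilon_1=\min\{\frac12,\sqrt{UL/R}\}$, $\epsilon_2=\min\{\frac12,\sqrt{UL/E}\}$ and $\mu_i=\epsilon_i/(5U)$. For $z\in C$ define

$$X_z=\exp\big(\mu_1((1-\epsilon_1)S-(1+\epsilon_1)Rg_z\cdot M)\big),$$
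$$Y_z=\exp\big(\mu_2((1-\epsilon_2)Z-(1+\epsilon_2)Eg_z\cdot M)\big).$$

At the start of a block, the adversary sets

$$\omega_1=\mu_1\sum_zX_z,\quad \omega_2=\mu_2\sum_zY_z,\quad \rho=\frac{\omega_1}{\omega_2},\quad \bar g=\frac{\sum_z(\mu_1RX_z+\mu_2EY_z)\,g_z}{\omega_1R+\omega_2E},$$

and chooses $q$ by (8). Let $\Phi=\sum_z(X_z+Y_z)$. By Lemma 11, the tilted conditional expectation of $\Delta\Phi$ is at most that of

$$\omega_1\Delta S+\omega_2\Delta Z-(\omega_1R+\omega_2E)\,\bar g\cdot\Delta M=\omega_2\big(\phi(q,\rho)-(E+\rho R)\bar g\big)\cdot\Delta M\le0.$$

Here we used (10) and (8). Hence $\Phi$, observed between blocks, is a supermartingale under the tilted law.

Initially $\Phi=2|C|\le e^{2L}$. So, with tilted probability at least $1-e^{-L}$, we have $\Phi\le e^{3L}$ when the game ends. On this event, (9) gives

$$(1-\epsilon_1)S\le(1+\epsilon_1)(R+10L)+15UL/\epsilon_1,$$

and the same inequality holds with $Z,E,\epsilon_2$ in place of $S,R,\epsilon_1$. Therefore

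$$S\le\Lambda+O\big(\sqrt{UL\Lambda}+UL\big),\qquad Z\le E+O\big(\sqrt{ULE}+UL\big).$$

For $K$ large enough, the first bound gives $S\le\ln|F|-7L$, so the game ended with a violation. The true probability of each run is $e^{-Z}$ times its tilted probability, so the second bound proves (a).

For (b), each block is one trial. Use the true law and omit the $Y_z$. Set $\bar g=\sum_zX_zg_z/\sum_zX_z$, and choose $q$ by the second part of (8). Whichever prediction is made,

$$\mathbb E\,\Delta S=h=\mathbb E\,\psi(q)\cdot\Delta M\le\mathbb E\,R\bar g\cdot\Delta M.$$

By Lemma 11, $\sum_zX_z$ is a supermartingale. The same bound on $S$, and hence a violation, now holds with true probability at least $1-e^{-L}$. □

**Proof of Theorem 1** First let $\delta>0$, and put $E=\ln(1/\delta)$. The lower bound is Lemma 8.

For the upper bound, take $\kappa=0$ in Lemma 12, so that $UL=9L^2$. There is an absolute constant $K'$ such that the probability in part (a), applied with any parameter $E'>0$, exceeds $\exp(-(\sqrt{E'}+K'L)^2)$. Choose $E'$ with

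$$\sqrt{E'}=\max\{0,\sqrt E-K'L\}.$$

If $E'>0$, part (a) gives a failure probability greater than $\delta$. If $E'=0$, part (b) does so, since $1-e^{-L}>\delta$. Thus

$$\ln\mathrm{LFail}_\delta(C)\le\Lambda_C(E')+O\big(L\sqrt{\Lambda_C(E')}+L^2\big).$$

By Lemma 6, $\Lambda_C(E')\le\Lambda_C(0)\le2\Lambda$. By Lemma 7, $\Lambda_C(E')\le\Lambda+O(L^{3/2}\sqrt\Lambda)$. This proves the upper bound.

Finally, by Theorem 5 and Lemma 6, both $\mathrm{LFail}_\delta(C)$ and $\Lambda$ are constant for all sufficiently small $\delta\ge0$. The case $\delta=0$ follows by taking a limit. □

### 2.5 Sequences fixed in advance

The adversary above reacts to the learner. On the exponential scale, it does not need to.

**Theorem 13** *There is an absolute constant $K''$ with the following property. Let $C\ne\emptyset$, $0<E<\infty$ and $W=K''(B+1)^{2/3}\ln(B+3)$. If $F$ is amply splittable and $\ln|F|\ge\Lambda_C(E)+W$, then every randomized algorithm violates $C$ with probability at least $e^{-E-W}$ for some fixed target in $F$ and fixed sequence of instances.*

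**Proof** Use Lemma 12(a) with $L=\ln(B+3)$ and $\kappa=(B+1)^{1/3}$. Since $\Lambda_C(E)\le2B$, we may assume, as in that lemma, that $E\le2B+1$. Both of its error terms are then $O(\kappa^2L)$. Passing to a subclass of the least size that the lemma permits, we may also assume that $\ln|F|=O(B+1)$.

A run has at most $1+(\ln|F|+B+1)/\kappa=O(\kappa^2)$ blocks, each with at most $1+\kappa/\eta$ trials. Call the list of the lengths and grid points of its blocks its *schedule*. There are at most $\exp(O(\kappa^2L))$ lists within these limits.

Given a schedule, labels and instances can be generated by the rules of Lemma 12 without looking at the predictions, stopping when the schedule ends or $S>\ln|F|-7L$. Each violating run of the original game has the same probability under its own schedule as it had in that game. A uniformly random schedule therefore produces a violation with probability at least $\exp(-E-O(\kappa^2L))$. By averaging, some fixed sequence does as well. □

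## 3 Linear Constraints

We now evaluate the formula for constraints studied in [HLL00].

### 3.1 Separate bounds on the two kinds of mistakes

Let $C$ be given by $M_+\le k$ and $M_-\le l$, for positive integers $k$ and $l$. In this case $\mathrm{LFail}(C)=\binom{k+l+2}{k+1}$ [HLL00]. By (4), $\Lambda_z$ is monotone in $z$. So, for $0<\delta<1$, Theorem 1 holds with

$$\Lambda=\sup_{s>1}\ \min_{0<q<1}\ \frac1{s-1}\left(k\ln\frac{1-(1-q)^s}{q^s}+l\ln\frac{1-q^s}{(1-q)^s}-\ln\frac1\delta\right).$$

For fixed $\delta$, Lemma 7 lets us replace this, within the error of the theorem, by

$$\Lambda_C(0)=\min_{0<q<1}\ \mathrm{Ent}(q,1-q)\Big(\frac kq+\frac l{1-q}\Big).$$

When $k=l$, the optimal tables in Lemma 6 have $q=1/2$ and $u_0=u_1$. For $4^{-k}\le\delta<1$ we get $\Lambda=T\ln2$, where the table's total $T\in[2k,4k]$ solves

$$T\ln2-\mathrm{Ent}(2k,T-2k)=\ln(1/\delta).$$

As $k\to\infty$, the critical class size is thus $4^{(1+o(1))k}$ for $\delta\le4^{-k}$. It is $16^{(1+o(1))k}$ when $\delta=e^{-o(k)}$ and $\delta$ is bounded away from 1.

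### 3.2 General loss

Fix $a,b>0$, and let $C(v)$ be the constraint $aM_++bM_-\le v$. The best loss bound that can be achieved with confidence $1-\delta$ for all classes of size $n$ is

$$\mathrm{LC}^\delta_{a,b}(n)=\inf\{v:\mathrm{LFail}_\delta(C(v))>n\}.$$

**Theorem 14** *As $n\to\infty$, uniformly in $0<\delta\le1/2$,*

$$\mathrm{LC}^\delta_{a,b}(n)=\inf_{\lambda>0}\frac{\varrho(\lambda a,\lambda b)\ln n+\ln(1/\delta)}{\lambda}+O_{a,b}\big(\sqrt{\ln n}\,(\ln\ln n)^{3/2}\big),$$

*where $\varrho$ is given by (6).*

**Proof** Put $E=\ln(1/\delta)$. For each $\rho$, Lemma 3(b) gives unique $q$ and $\lambda$ with $\phi(q,\rho)=\lambda(a,b)$. For every positive real $z=(k,l)$ with $ak+bl\le v$, we have $G_z(\rho)\le\lambda v$. Equality holds when $ak+bl=v$ and $k/l=\theta(q)/\theta(1-q)$. By (4), the supremum of $\Lambda_z(E)$ over these real pairs is

$$\Lambda^*(v)=\sup_{\lambda>0}\frac{\lambda v-E}{\varrho(\lambda a,\lambda b)}.$$

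Rounding $z$ down changes $\Lambda_z(E)$ by $O(L)$. If the rounded pair is regular, this follows from (4) and Lemma 3(a,c). Otherwise it follows from $\Lambda_z\le2\,\mathrm{Ent}(z)$. So, for $v=O(\ln n)$, Theorem 1 gives

$$|\ln\mathrm{LFail}_\delta(C(v))-\Lambda^*(v)|\le W,\qquad W=O_{a,b}\big(\sqrt{\ln n}\,(\ln\ln n)^{3/2}\big).$$

For $R>0$, we have $\Lambda^*(v)>R$ if and only if $v>v(R)$, where

$$v(R)=\inf_{\lambda>0}\frac{\varrho(\lambda a,\lambda b)R+E}\lambda.$$

Let $\zeta>1$ solve $\zeta^{-a}+\zeta^{-b}=1$. From $\rho(c,d)\le\lambda(a,b)\le s(c,d)$ and $e^{-c}+e^{-d}=1$, we obtain

$$\varrho(\lambda a,\lambda b)\le\frac\lambda{\ln\zeta}\le1+\varrho(\lambda a,\lambda b).\tag{11}$$

Hence $v(R)\le R/\ln\zeta$, and $v(R)$ is Lipschitz with constant $1/\ln\zeta$. The first fact lets us restrict to $v=O(\ln n)$, so $\mathrm{LC}^\delta_{a,b}(n)$ lies between $v(\ln n-W)$ and $v(\ln n+W)$. The second fact completes the proof. □

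If $\delta\le1/n$, then (11) shows that the infimum equals the deterministic value $\log_\zeta n$. At the other end, $\varrho(\lambda a,\lambda b)/\lambda$ is non-decreasing by convexity. Expanding (6) at $\lambda=0$ shows that its limit there is $1/\mathrm{Ent}(1/a,1/b)$. So, for $\delta=n^{-o(1)}$ with $\delta\le1/2$,

$$\mathrm{LC}^\delta_{a,b}(n)=\frac{(1+o(1))\ln n}{\frac1a\ln(1+\frac ab)+\frac1b\ln(1+\frac ba)}.$$

This endpoint is essentially a statement about expected loss, and for $a=b=1$ it is the known value $\log_4n$. Theorem 14 supplies the curve between the two ends.

For example, when $a=1$ and $b=2$, the numbers $\mathrm{LFail}(C(v))$ are Fibonacci numbers [HLL00], and they grow like $(1.618\ldots)^v$. With any fixed risk $0<\delta\le1/2$, the base becomes $3\sqrt3/2=2.598\ldots$.

## A Appendix

### A.1 Proof of Lemma 9

Put $w(t)=\ln(e^t-1)$ and

$$\gamma=a+b,\qquad \sigma=w(\gamma)-w(b),\qquad \tau=w(\gamma)-w(a).$$

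The equation $\phi=(a,b)$ says that $e^aP+Q=1$ and $P+e^bQ=1$. Its solution is $P=e^{-\sigma}$, $Q=e^{-\tau}$, and here $P+Q<1$. So there is a unique positive $s$ with $e^{-\sigma/s}+e^{-\tau/s}=1$, and $s>1$. This is (6). We have $\sigma=sc$ and $\tau=sd$, and the implicit function theorem gives smoothness.

Now replace $(a,b)$ by $(\lambda a,\lambda b)$. Primes on $s,c,d,\sigma,\tau$ will denote derivatives in $\lambda$ at $\lambda=1$. Since $(a,b)$ is arbitrary, it suffices to prove that $s''\ge0$. By symmetry we may assume $a\le b$, so that $c\le d$.

*A formula for $s''$.* Differentiating $e^{-c}+e^{-d}=1$ gives

$$qc'+(1-q)d'=0,\qquad qc''+(1-q)d''=qc'^2+(1-q)d'^2.$$

Put $Y_1=\sigma'/\sigma$ and $Y_2=\tau'/\tau$. Since $Y_1-Y_2=c'/c-d'/d$, the first equation gives

$$(c',d')=\frac{cd\,(Y_1-Y_2)}h\,(1-q,\,-q).$$

Differentiating $\sigma=sc$ and $\tau=sd$ twice, we find that

$$hs''=q\sigma''+(1-q)\tau''-q(1-q)\frac{c^2}{sh^2}\big(\tau(Y_1-Y_2)\big)^2.\tag{12}$$

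Define

$$y(t)=1-r(t),\qquad j(t)=-t^2w''(t)=r(t)(r(t)+t)=\Big(\frac{t/2}{\sinh(t/2)}\Big)^2.$$

The function $y$ is positive and increasing, and $j$ is decreasing. Direct differentiation in $t$ gives

$$\frac{\mathrm d}{\mathrm dt}\big(t\,w'(t)\big)=y\,w',\qquad -\frac{\mathrm dj}{\mathrm dt}=r\,(2r+t-2)\,w'=(y^2-1+j)\,w'.\tag{13}$$

In particular, $y^2-1+j\ge0$. By the first identity, $Y_1$ and $Y_2$ are the averages of $y$ over $[b,\gamma]$ and $[a,\gamma]$, respectively, with respect to the measure $\mathrm dw$. Also,

$$\sigma''=j(b)-j(\gamma)\ge0,\qquad \tau''=j(a)-j(\gamma)\ge0.$$

*The positive terms of (12).* Let $\langle\cdot\rangle$ denote the $\mathrm dw$-average over $[b,\gamma]$. We use, in turn, (13), the monotonicity of $j$, the bound $j(a)-1\ge-y(a)^2$ with Jensen's inequality, and $Y_1\ge y(a)\ge0$:

$$\frac{\sigma''}\sigma+\tau''=\langle y^2-1+j\rangle+j(a)-j(\gamma)\ge\langle y^2\rangle-1+j(a)\ge Y_1^2-y(a)^2\ge\big(Y_1-y(a)\big)^2.$$

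Since $\sigma\ge c\ge1-q$, it follows that

$$q\sigma''+(1-q)\tau''\ge q(1-q)\big(Y_1-y(a)\big)^2.\tag{14}$$

*The negative term of (12).* The integral of $Y_1-y$ over $[b,\gamma]$ vanishes, so

$$\tau(Y_1-Y_2)=\int_a^b(Y_1-y)\,\mathrm dw.$$

For $a\le t\le b$,

$$0\le Y_1-y(t)=r(t)-\langle r\rangle\le\frac{r(t)}{r(a)}\big(r(a)-\langle r\rangle\big).$$

Consequently,

$$0\le\tau(Y_1-Y_2)\le\big(Y_1-y(a)\big)J,\qquad\text{where } J=\int_a^b\frac{r(t)}{r(a)}\,\mathrm dw(t).\tag{15}$$

By (12), (14) and (15), it remains to prove that $J^2\le sh^2/c^2$.

*The bound on $J$.* Put $\ell=d-c\ge0$ and

$$\Pi=\int_a^b\frac{\mathrm dt}{e^t-1}=\ln\frac{1-Q}{1-P}.$$

Since $\mathrm dw=\mathrm dt+\mathrm dt/(e^t-1)$, we have $(b-a)+\Pi=\tau-\sigma=s\ell$. For fixed $q$, the expression $\ln((1-Q)/(1-P))$ equals $\ell$ at $s=1$, and its $s$-derivative is $(r(sd)-r(sc))/s\le0$. Hence $\Pi\le\ell$.

The function $r(t)e^{t/2}=(t/2)/\sinh(t/2)$ is decreasing, so $r(t)/r(a)\le e^{-(t-a)/2}$ for $t\ge a$. Therefore

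$$J\le\Pi+\int_0^{s\ell-\Pi}e^{-t/2}\,\mathrm dt\le\ell+\int_0^{\rho\ell}e^{-t/2}\,\mathrm dt\le\ell+\sqrt{\rho\ell}.$$

The second step holds because the preceding expression is non-decreasing in $\Pi\le\ell$. The third step is the Cauchy–Schwarz inequality. Applying Cauchy–Schwarz once more,

$$J^2\le\ell\big(\sqrt\ell+\sqrt\rho\big)^2\le\ell(\ell+1)(1+\rho)\le s\big(\ell+\tfrac12\big)^2.$$

Finally, $h=c+(1-q)\ell$ and $c\le(1-q)/q$, and $(1-q)\ell\le de^{-d}\le1/e$. Thus

$$\frac hc\ge1+q\ell\ge1+\ell-\frac1e\ge\ell+\frac12.$$

So $J^2\le sh^2/c^2$, and $s''\ge0$. □
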